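\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Staggered Indices for Deadline Scheduling\\ under a Common Markov Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discounted deadline scheduling with $M$ processors, $N$ queue positions with independent arrivals, convex penalties, and a finite-state Markov processing cost is considered. Since all jobs see the same cost, they tend to ask for the same slots. It is shown that the Whittle's index policy can then obtain as little as a fraction $M/N$ of the optimal gain, the gain being the reward in excess of that of never serving. An index policy is constructed that gives different positions different cost-dependent subsidies. For every $N$, $M$, and cost chain, it obtains in expectation at least a fraction $(1-1/e)(1-1/\sqrt{2\pi M})$ of a Lagrangian upper bound on the optimal gain. No policy can improve the constant $1-1/e$ against this bound, and some instances force every index policy to lose a fixed fraction of the optimal gain however large $M$ is. A special case is a $(1-1/e)$-approximation of the optimal online policy for edge-weighted bipartite matching with Markov arrivals.
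\end{abstract}

\begin{IEEEkeywords}
Approximation algorithms; Index policies; Markov prices; Restless multi-armed bandits; Stochastic deadline scheduling.
\end{IEEEkeywords}

\section{Introduction}

A charging station can buy electricity cheaply only at certain times, and it can charge only so many vehicles at once. Yu, Xu, and Tong \cite{YXT} modeled this situation as a restless bandit whose arms are the positions of a queue. They proved indexability and showed that the Whittle's index policy is asymptotically optimal in light traffic, where the limit on the number of processors almost never binds.

Their bandit has an unusual feature: one random cost drives all the arms, and its effect does not average out in a large system. A job that finds it worthwhile to wait for a cheaper slot is usually one of many. When the slot comes, most of them cannot be served, and the slots that they passed over are gone.

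A full dynamic program avoids this by looking at the whole queue. An index may look only at one position and the current cost. We ask whether that is enough: \emph{can an index policy keep the jobs from crowding into the same slots, whatever the load and the cost process?} It can, up to a constant factor. The policy that we construct gives identical jobs in different positions different indices.

\subsection{Summary of Results}

Performance is measured by the \emph{gain}, which is the discounted profit plus the discounted penalty avoided relative to never serving. Without penalties it is the profit itself. The benchmark $U$ is the largest gain when the capacity constraint need only hold in expectation given the current time and cost. It bounds the optimal gain from above.

We first show that two standard indices fail (Proposition~\ref{prop:fail}). For $N=nM$ identical positions, the Whittle's index policy can obtain a fraction arbitrarily close to $1/n$ of the optimal gain. So can the Lagrangian index policy that uses the best cost-dependent subsidy. The fraction $1/n$ is what one gets by ignoring all but $M$ positions.

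Our main result concerns a \emph{staggered} index. The positions are taken in turn. Each solves a single-arm problem whose subsidy reflects the capacity that the earlier positions would claim if their jobs had received no service. With
\begin{equation}\label{eq:gamma}
\gamma_M=1-\frac{e^{-M}M^M}{M!}\ \ge\ \max\Big\{1-\frac1e,\ 1-\frac1{\sqrt{2\pi M}}\Big\},
\end{equation}
the resulting policy gains at least $\gamma_M(1-1/e)U$. For $N=nM$ identical positions, $n$ index tables suffice and the constant $1-1/e$ improves to $1-(1-1/n)^n$ (Theorem~\ref{thm:id}). For positions that differ in arrivals, penalties, payments, or initial states, the guarantee holds in expectation over a random order of the positions (Theorem~\ref{thm:het}). No mixing, aperiodicity, or attractor condition is needed. The indices do not depend on time if the arrivals start in steady state.

The constant $1-(1-1/n)^n$ is the best that any policy can guarantee against $U$ (Proposition~\ref{prop:tight}). Against the true optimum, index policies cannot guarantee more than $10/11$, for any $M$ (Proposition~\ref{prop:none}). In light traffic the staggered policy has a vanishing gap-to-optimality (Corollary~\ref{cor:light}).

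\subsection{Related Work}

The model is that of \cite{YXT}. Hao, Xu, and Tong \cite{HXT} extended it to processing rate limits and studied the asymptotic performance of a priority value defined by a scalar tax. The model has also been used to test Lagrangian indices \cite{ABS} and to study fairness \cite{SM}. We know of no earlier constant-factor guarantee for it that covers all loads and all cost chains.

Asymptotic optimality results for restless bandits \cite{Whittle,WW,GGY,HXCW} assume that the arms move independently given the actions, which a common cost violates. Lagrangian index policies are analyzed in \cite{BS}. Brown and Zhang \cite{BZ} treat a common Markov signal and obtain asymptotic optimality with multipliers that depend on the history of the signal. In revenue management, Li, Rusmevichientong, and Topaloglu \cite{LRT} likewise use histories to tighten fluid bounds under Markov-modulated demand. An index has no access to this history.

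The closest guarantees come from separable approximations of the value function. This method gives the factor $1/2$ for a class of restless bandits \cite{GMS} and for reusable products \cite{RST}. Jiang \cite{Jiang} applied it to Markov-correlated customers and obtained $1/(1+L)$ for products that use at most $L$ resources. This is $1/2$ for bipartite matching, the best previous ratio that we know for Markov arrivals. For arrivals that are \emph{independent} over time, approximation of the optimal online matching policy was introduced in \cite{PPSW}, and the ratio was raised to $1-1/e$ in \cite{BDM} and further in \cite{BDPSW}. Corollary~\ref{cor:match} obtains $1-1/e$ without independence.

Several ingredients of our proof are borrowed. The comparison of a greedy policy with a separable value function follows \cite{RST,Jiang}. Letting bidders raise prices one after another is the greedy auction of \cite{DNS}, and the recursion that yields $1-(1-1/n)^n$ is that of \cite{NWF}. Random labels and deletion of one bidder come from the analysis of Ranking \cite{KVV,DJK}, and $\gamma_M$ is the correlation gap of \cite{Yan}. What is new is to run the auction on the \emph{never-served} system. That system is independent of the cost history, and its bids dominate those of the real system on every sample path.

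\section{Problem Formulation}\label{sec:model}

\subsection{Nominal Model Assumptions}

We use the model of \cite{YXT}, but allow the positions to differ.
\begin{itemize}
\item[A1.] Slots are indexed by $t=0,1,\dots$, and the discount factor is $\beta\in(0,1)$. In each slot at most $M$ of the $N$ positions are served, each by one unit of work.
\item[A2.] The cost state $c[t]$ is a finite Markov chain with transition matrix $P$ and any initial law. It is observed before the decision in slot $t$. Serving position $i$ earns the margin $r_i(c[t])$. In \cite{YXT}, $r_i(c)=1-c$.
\item[A3.] The state $S_i[t]=(T,B)$ of position $i$ consists of a lead time $T\le\bar T$ and a remaining workload $B\le\bar B$. An empty position has state $(0,0)$. The action $a_i[t]\in\{0,1\}$ must be $0$ if $B=0$. If $T>1$, the next state is $(T-1,B-a_i[t])$. If $T\le1$, it is drawn afresh from a law $Q_i$.
\item[A4.] If $T=1$, the penalty $F_i(B-a_i[t])$ is paid in slot $t$. The function $F_i$ is convex, and $F_i(0)=0$.
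\item[A5.] The cost process, the $N$ initial states, and all draws from the laws $Q_i$ are mutually independent.
\end{itemize}
A fixed initial state is allowed by A5. The positions are \emph{identical} if $r_i$, $F_i$, $Q_i$, and the law of $S_i[0]$ do not depend on $i$.

Let $\bar S_i[t]$ be the \emph{idle state}, the state that position $i$ would have if it were never served. Service does not affect arrivals or departures. Hence $\bar S_i[t]$ has the same lead time as $S_i[t]$ and at least as much work. The idle processes are independent of each other and of the cost. The arrivals \emph{start in steady state} if each $\bar S_i$ is stationary.

\subsection{Gain and Index Policies}

Put $\Delta F_i(B)=F_i(B)-F_i(B-1)$ and
\[
g_i(T,B,c)=r_i(c)+\beta^{T-1}\Delta F_i(B).
\]
The penalty differences telescope over the services that a job receives. The expected discounted reward of a policy $\pi$, minus that of never serving, is therefore
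\[
G_\pi=\E_\pi\sum_{t\ge0}\beta^t\sum_{i=1}^N a_i[t]\,g_i(S_i[t],c[t]).
\]
We call $G_\pi$ the \emph{gain}, and write $G^*$ for its supremum over nonanticipating policies that satisfy A1. Gain and reward differ by a constant, so they have the same optimal policies. The reward can have either sign, and all our ratios refer to the gain.

\begin{Def}\label{def:index}
An \emph{index policy} assigns to each position $i$ with unfinished work a number that depends only on $i$, $t$, $S_i[t]$, and $c[t]$. It serves the positions with positive index, or the $M$ highest of them if there are more than $M$. The tables and the orders used to break ties may be random, independently of the arrivals and costs.
\end{Def}

\subsection{A Relaxed Problem}

Let $U$ be the supremum of $G_\pi$ when the capacity constraint is replaced by
\begin{equation}\label{eq:relax}
\E_\pi\Big[\sum_i a_i[t]\ \Big|\ c[t]\Big]\le M\qquad\text{for all }t.
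\end{equation}
Then $G^*\le U$. Also, $U$ is no larger than Whittle's bound, which constrains only the discounted average over all slots.

We abbreviate $x=(t,c)$ and $x[t]=(t,c[t])$. For a bounded function $f$ of $x$, put
\[
(\Pc f)(t,c)=\sum_{c'}P_{c,c'}f(t+1,c'),\quad
\langle f\rangle=\E\sum_{t\ge0}\beta^tf(x[t]).
\]

\section{The Staggered Index Policy}\label{sec:policy}

\subsection{The Weighted Single-Arm Problem}

A \emph{weight} is a measurable function $w(z,x)\in[0,1]$, defined for $z>0$, such that
\[
p_w(x)=\int_0^\infty\big(1-w(z,x)\big)\,dz
\]
is bounded. With $b^+=\max\{b,0\}$, put
\[
\varphi(b,x)=\int_0^{b^+}w(z,x)\,dz .
\]
If $w(\cdot,x)$ is the distribution function of a random subsidy $Z$ for passivity, then $p_w=\E Z$ and $\varphi(b,x)=\E(b-Z)^+$.

Define $v_i(T,B,x)=0$ if $T=0$ or $B=0$, and put $\nu_i(T,0,x)=-\infty$. For $T,B\ge1$, suppressing the argument $x$, define
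\begin{align}
\nu_i(T,B)&=g_i(T,B,c)\notag\\
&\quad-\beta\Pc\big[v_i(T-1,B)-v_i(T-1,B-1)\big],\label{eq:nu}\\
v_i(T,B)&=\beta\Pc v_i(T-1,B)+\varphi\big(\nu_i(T,B)\big).\label{eq:v}
\end{align}
Thus $v_i$ is the value of one job net of the subsidies that it forgoes. The number $\nu_i$ is the advantage of serving the job now, before the current subsidy is deducted. We write $\nu_i^w$ when the weight needs to be shown.

\begin{lem}\label{lem:mono}
For $T,B\ge1$, we have $\nu_i(1,B)=r_i+\Delta F_i(B)$ and
\begin{multline}\label{eq:closed}
\nu_i(T+1,B)=r_i-\beta\Pc r_i\\
+\beta\Pc\Big[\nu_i(T,B)-\int_{\nu_i(T,B-1)^+}^{\nu_i(T,B)^+}w(z,\cdot)\,dz\Big].
\end{multline}
Moreover:
\begin{itemize}
\item[(a)] $\nu_i$ is nondecreasing in $B$;
\item[(b)] if $w\ge w'$ pointwise, then $\nu_i^w\le\nu_i^{w'}$;
\item[(c)] $|\nu_i(T,B)|\le\bar z:=2\bar T\max_{j,c}|r_j(c)|+\max_{j,B'}|\Delta F_j(B')|$.
\end{itemize}
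\end{lem}

The proof is in Appendix~\ref{app:mono}. Next define
\begin{align}
q_i^w(z,x)&=\Pr\big(\nu_i^w(\bar S_i[t],x)>z\big),\qquad x=(t,c),\notag\\
\Phi_i(w)&=\E\sum_t\beta^t\varphi\big(\nu_i^w(\bar S_i[t],x[t]),x[t]\big)\notag\\
&=\Big\langle\int_0^\infty w\,q_i^w\,dz\Big\rangle.\label{eq:Phi}
\end{align}
The last equality holds because $\bar S_i[t]$ is independent of $c[t]$. Although $\Phi_i$ is defined on the idle process, it accounts for the gain of every policy.

\begin{lem}\label{lem:id}
Fix a weight $w$ and write $\nu_i[t]=\nu_i^w(S_i[t],x[t])$, with $0\cdot(-\infty)=0$. Under any nonanticipating policy, the gain from position $i$ equals
\begin{equation}\label{eq:id}
\Phi_i(w)+\E\sum_t\beta^t\Big(a_i[t]\nu_i[t]-\varphi(\nu_i[t],x[t])\Big).
\end{equation}
The value $\Phi_i(w)$ is nondecreasing in $w$, and
\begin{equation}\label{eq:dual}
U\le\sum_{i=1}^N\Phi_i(w)+M\langle p_w\rangle .
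\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:id}.

\subsection{Construction of the Indices}

Think of a job with index $b$ as claiming one processor at every level $z\in(0,b)$. The construction records in $m(z,x)$ the expected weighted number of claims made so far. A level that is nearly full gets a small weight for the positions that come later.

\begin{Def}[Staggered index policy]\label{def:stag}
Choose a block size $h\le M$ that divides $N$, and split the positions into ordered blocks $I_1,\dots,I_n$ of size $h$. Put $m_0=0$. For $k=1,\dots,n$, put
\begin{align}
w_k&=\min\{1,(M-m_{k-1})/h\},\label{eq:w}\\
m_k&=m_{k-1}+w_k\sum_{i\in I_k}q_i^{w_k}.\label{eq:m}
\end{align}
The index of position $i\in I_k$ is $\nu_i^{w_k}(S_i[t],x[t])$. The gain of this index policy is denoted by $G_{\rm S}$.
\end{Def}

By induction, $0\le m_k\le M$. By Lemma~\ref{lem:mono}(c), $m_k=0$ for $z\ge\bar z$. Hence each $w_k$ is a weight. The first block has $w_1=1$ and behaves as if capacity were unlimited. Each later block expects less from the future slots that are already claimed, and so accepts service more readily.

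Each $m_k(\cdot,x)$ is a step function with at most $N\bar T\bar B$ jumps. If the arrivals start in steady state, nothing in the construction depends on $t$. All tables are then computed offline from (\ref{eq:closed}), with a number of arithmetic operations polynomial in $N$, $\bar T$, $\bar B$, and the number of cost states. For other initial states, the tables of slot $t$ are computed in the same way from the laws of the idle states in slots $t,\dots,t+n\bar T$.

\section{Performance for Finitely Many Positions}\label{sec:finite}

\subsection{Policies with a Common Subsidy}

The Whittle's index policy of \cite{YXT} never serves a job whose Whittle's index is negative. An obvious repair is to let the subsidy depend on the cost. Choose $p(x)\ge0$ to minimize the right-hand side of (\ref{eq:dual}) among the weights $w=\one\{z\ge p(x)\}$, and give every position the index $\nu_i^w$. We call the result a \emph{Lagrangian index policy}.

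\begin{prop}\label{prop:fail}
Let $M\ge1$, $n\ge2$, $\beta\in(0,1)$, and $\varepsilon>0$. There are instances with $N=nM$ identical positions, unit jobs, and no penalty in which
\begin{itemize}
\item[(a)] the Whittle's index policy gains at most $(1/n+\varepsilon)G^*$;
\item[(b)] every Lagrangian index policy gains at most $(1/n+\varepsilon)G^*$.
\end{itemize}
The instance in (a) can be chosen with arrivals in steady state.
\end{prop}

The proof is in Appendix~\ref{app:fail}. The two policies err in opposite directions. In (a) all jobs wait for the best slot. In (b) none of them does, because the relaxed problem fills that slot on average with jobs left over from rare histories.

\subsection{Guarantees for the Staggered Index}

Write $\Lambda(m)=\langle\int_0^\infty m\,dz\rangle$ for the total of the claims in $m$. The next lemma shows that the policy collects nearly all of this total.

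\begin{lem}\label{lem:collect}
For any choice of blocks, $G_{\rm S}\ge\gamma_M\Lambda(m_n)$. If the idle processes are deterministic, then $G_{\rm S}\ge\Lambda(m_n)$.
\end{lem}

The proof is in Appendix~\ref{app:collect}. It requires no independence among the actual states of the positions, which are correlated through the cost and through past competition.

\begin{thm}[Identical positions]\label{thm:id}
Assume A1--A5 with identical positions. For every block size $h\le M$ that divides $N$, with $n=N/h$,
\[
G_{\rm S}\ \ge\ \gamma_M\Big[1-\Big(1-\frac1n\Big)^n\Big]U\ \ge\ \gamma_M\Big(1-\frac1e\Big)G^*.
\]
If the idle processes are deterministic, $\gamma_M$ can be replaced by $1$.
\end{thm}

\begin{thm}[Arbitrary positions]\label{thm:het}
Assume A1--A5. Take $h=1$ and order the positions uniformly at random. Then
\[
\E\,G_{\rm S}\ \ge\ \gamma_M\Big(1-\frac1e\Big)U\ \ge\ \gamma_M\Big(1-\frac1e\Big)G^*,
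\]
where the expectation is over the order. If the idle processes are deterministic, $\gamma_M$ can be replaced by $1$.
\end{thm}

Both proofs are in Appendix~\ref{app:main}. The guaranteed ratio always exceeds $0.39$. With $N=2M$ identical positions, two tables give $3\gamma_M/4$, which exceeds $0.72$ for $M\ge100$.

\subsection{Online Matching with Markov Arrivals}

In edge-weighted online matching there are $N$ offline vertices and $H$ rounds. In each round a known, possibly time-inhomogeneous, finite Markov chain reveals its state. The state determines the weights of the edges from a new vertex to the offline vertices. The new vertex must at once be matched to a free offline vertex or discarded.

\begin{corollary}\label{cor:match}
For edge-weighted online matching with Markov arrivals, a randomized index policy obtains at least $1-1/e$ times the expected weight of the optimal online policy. It is computed with a number of arithmetic operations polynomial in $N$, $H$, and the number of states.
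\end{corollary}

\begin{proof}
Take $M=1$, $F_i=0$, $S_i[0]=(H,1)$, and $Q_i(0,0)=1$. Include the round number in the cost state, and let $r_i$ in round $t$ be $\beta^{-t}$ times the weight of the edge to $i$. The gain is then the expected weight of the matching. The idle processes are deterministic, so Theorem~\ref{thm:het} applies without the factor $\gamma_M$.
\end{proof}

\section{Asymptotic Performance and Its Limits}\label{sec:asym}

Staggering starts only when a level is nearly full. The policy therefore keeps the light-traffic optimality that \cite{YXT} proved for the Whittle's index.

\begin{corollary}\label{cor:light}
Assume A1--A5. Suppose that in every slot the expected number of positions whose idle state has positive workload is at most $\mu\le M-h$. Let $\xi$ be Poisson with mean $\mu$. Then
\[
G^*-G_{\rm S}\le\frac{\bar z}{1-\beta}\,\E(\xi-M)^+ .
\]
For fixed $\bar z$ and $\beta$, the bound decays exponentially in $M$ if $\mu/M$ stays bounded away from $1$.
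\end{corollary}

The proof is in Appendix~\ref{app:collect}. Outside light traffic, the guarantee of Theorem~\ref{thm:id} with $h=M$ tends to $1-(1-1/n)^n$ as $M\to\infty$. No policy can guarantee more against $U$.

\begin{prop}\label{prop:tight}
Let $M\ge1$, $n\ge2$, $\beta\in(0,1)$, and $\varepsilon>0$. There is an instance with $N=nM$ identical positions and deterministic idle processes in which
\[
G^*\le\big[1-(1-1/n)^n+\varepsilon\big]U .
\]
\end{prop}

The proof is in Appendix~\ref{app:tight}. This proposition limits the benchmark $U$, and does not say that index policies must lose against $G^*$. It is known that they need not be exactly optimal \cite[Proposition~1]{YXT}. We show that under a Markov cost the loss can be proportional to the size of the system.

\begin{prop}\label{prop:none}
Let $M\ge1$, $\beta\in(0,1)$, and $\varepsilon>0$. There is an instance with $N=2M$, unit jobs, and no penalty in which every index policy gains at most $(10/11+\varepsilon)G^*$. The positions have the same margins and arrival law, and differ only in their initial states.
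\end{prop}

The proof is in Appendix~\ref{app:none}. In this instance an urgent job should be served exactly when another job is available to replace it later. Under an index policy, the presence of another job can only make service less likely.

\section{Conclusion}

Under a common Markov cost, the Whittle's index and the Lagrangian index can be no better than ignoring all but $M$ positions. Staggering the subsidies gives an index policy whose guarantee on the gain tends to $1-1/e$ as the number of processors grows, uniformly in the load and the cost chain. This constant is exact relative to the relaxation (\ref{eq:relax}). Relative to the true optimum, the best guarantee of an index policy in large systems lies between $1-1/e$ and $10/11$, and we have not determined it. We also do not know whether an index policy can avoid the factor $\gamma_M$ when arrivals are random.

\appendices

\section{Proof of Lemma \ref{lem:mono}}\label{app:mono}

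Drop the subscript $i$, and put $\Psi(b,b')=b-\varphi(b)+\varphi(b')$. Subtracting (\ref{eq:v}) at $B-1$ from (\ref{eq:v}) at $B$ and using (\ref{eq:nu}) gives
\[
v(T,B)-v(T,B-1)=g(T,B,c)-\Psi\big(\nu(T,B),\nu(T,B-1)\big).
\]
This also holds for $B=1$, since $v(\cdot,0)=0$ and $\varphi(-\infty)=0$. Insert it in (\ref{eq:nu}) at lead time $T+1$. The two terms $\beta^T\Delta F(B)$ cancel, which leaves
\[
\nu(T+1,B)=r-\beta\Pc r+\beta\Pc\,\Psi\big(\nu(T,B),\nu(T,B-1)\big).
\]
This is (\ref{eq:closed}). The formula for $T=1$ is immediate from (\ref{eq:nu}).

The function $\varphi$ is nondecreasing and $1$-Lipschitz, so $\Psi$ is nondecreasing in both arguments. Convexity of $F$ gives (a) for $T=1$, and induction on $T$ gives (a) in general.

For $b'\le b$ we have $\Psi(b,b')=b-\int_{b'^+}^{b^+}w\,dz$. On this range $\Psi$ is nonincreasing in $w$, and $|\Psi(b,b')|\le|b|$. By (a), only this range occurs. Since $\nu(1,B)$ does not depend on $w$, induction on $T$ gives (b) and (c). \hfill$\square$

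\section{Proof of Lemma \ref{lem:id}}\label{app:id}

Drop the subscript $i$. By (\ref{eq:nu}) and (\ref{eq:v}), for $T\ge1$ and any admissible action $a$,
\begin{multline}\label{eq:step}
a\,g(T,B,c)+\beta\Pc v(T-1,B-a)\\
=v(T,B)+a\,\nu(T,B)-\varphi(\nu(T,B)).
\end{multline}
Let $J[t]=1$ if $t=0$ or if $S[t]$ is a fresh draw from $Q$, and let $J[t]=0$ otherwise. This process does not depend on the policy, and $S[t]=\bar S[t]$ whenever $J[t]=1$. Write $v[t]=v(S[t],x[t])$.

Given the history and the action in slot $t$, the term $\Pc v(T-1,B-a)$ is the conditional expectation of $(1-J[t+1])v[t+1]$. For $T=1$ both are zero, and an empty position contributes zero to every term. Multiply (\ref{eq:step}) by $\beta^t$, take expectations, and sum over $t$. All summands are bounded, so the gain from the position equals
\[
K+\E\sum_t\beta^t\big(a[t]\nu[t]-\varphi(\nu[t],x[t])\big),
\]
where $K=\E\sum_t\beta^tJ[t]\,v(\bar S[t],x[t])$ does not depend on the policy. The policy that never serves has gain zero. Applying the formula to it gives $K=\Phi(w)$, which proves (\ref{eq:id}).

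Write (\ref{eq:v}) as $v(T,B)=y+\varphi(g-y+y')$, where $y=\beta\Pc v(T-1,B)$ and $y'=\beta\Pc v(T-1,B-1)$. This expression is nondecreasing in $y$, in $y'$, and in $w$. By induction, $v$ is nondecreasing in $w$. Hence so is $\Phi(w)=K$.

Finally, $\varphi(b)\ge0$ and $\varphi(b)\ge b^+-p_w$. Thus $ab-\varphi(b)\le a\,p_w$ for $a\in\{0,1\}$. Summing (\ref{eq:id}) over the positions gives
\[
G_\pi\le\sum_i\Phi_i(w)+\E\sum_t\beta^tp_w(x[t])\sum_ia_i[t].
\]
Under (\ref{eq:relax}), the last term is at most $M\langle p_w\rangle$. \hfill$\square$

\section{Proofs of Lemma \ref{lem:collect} and Corollary \ref{cor:light}}\label{app:collect}

\subsection{Proof of Lemma \ref{lem:collect}}

Let $k(i)$ be the block of position $i$, and let $\nu_i$ be computed with $w_{k(i)}$. For a slot $t$ and a level $z>0$, put
\[
Y_t(z)=\sum_iw_{k(i)}(z,x[t])\,\one\{\nu_i(S_i[t],x[t])>z\}.
\]
Define $\bar Y_t(z)$ in the same way with $\bar S_i[t]$ in place of $S_i[t]$. By Lemma~\ref{lem:mono}(a), $Y_t(z)\le\bar Y_t(z)$.

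The policy serves the largest positive indices, and the weights are at most $1$. Therefore
\begin{align*}
\sum_ia_i[t]\nu_i[t]&=\int_0^\infty\min\big\{M,\#\{i:\nu_i[t]>z\}\big\}\,dz\\
&\ge\int_0^\infty\min\{M,Y_t(z)\}\,dz .
\end{align*}
The terms $\varphi(\nu_i[t],x[t])$, each with its own weight, sum to $\int_0^\infty Y_t(z)\,dz$. Also, by (\ref{eq:Phi}) and (\ref{eq:m}),
\[
\sum_i\Phi_i(w_{k(i)})=\Lambda(m_n)=\E\sum_t\beta^t\int_0^\infty\bar Y_t(z)\,dz .
\]
Summing (\ref{eq:id}) over $i$ and using $Y_t\le\bar Y_t$, we obtain
\begin{align}
G_{\rm S}&\ge\Lambda(m_n)-\E\sum_t\beta^t\int_0^\infty(\bar Y_t(z)-M)^+dz\label{eq:excess}\\
&=\E\sum_t\beta^t\int_0^\infty\min\{M,\bar Y_t(z)\}\,dz .\notag
\end{align}

Given $c[t]$, the variable $\bar Y_t(z)$ is a sum of independent $[0,1]$-valued variables. Its mean is $m=m_n(z,x[t])\le M$. If the idle processes are deterministic, it equals $m$, and the second claim of the lemma follows.

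In general, a $[0,1]$-valued variable is dominated in the convex order by a Bernoulli variable of the same mean, and that in turn by a Poisson variable of the same mean. The convex order is preserved under independent sums. Hence
\[
\E\big[\min\{M,\bar Y_t(z)\}\mid c[t]\big]\ge f(m):=\E\min\{M,\xi_m\},
\]
where $\xi_m$ is Poisson with mean $m$. We have $f(0)=0$, and $f'(m)=\Pr(\xi_m<M)$ is decreasing. So $f(m)\ge mf(M)/M$. Since $\E(\xi_M-M)^+=M\Pr(\xi_M=M)$, we have $f(M)=M\gamma_M$. This gives $G_{\rm S}\ge\gamma_M\Lambda(m_n)$.

The bounds in (\ref{eq:gamma}) follow from Stirling's inequality and the fact that $e^{-M}M^M/M!$ decreases in $M$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:light}}

By (\ref{eq:m}), $m_k\le\mu\le M-h$ for all $k$. Thus every $w_k$ equals $1$, and (\ref{eq:dual}) gives $G^*\le\Lambda(m_n)$. The variable $\bar Y_t(z)$ vanishes for $z\ge\bar z$. For smaller $z$ it is at most a sum of independent Bernoulli variables with total mean at most $\mu$. The same convex order comparison gives $\E(\bar Y_t(z)-M)^+\le\E(\xi-M)^+$. Now apply (\ref{eq:excess}). The exponential decay is the Chernoff bound for $\xi$. \hfill$\square$

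\section{Proofs of Theorems \ref{thm:id} and \ref{thm:het}}\label{app:main}

For a function $0\le m\le M$ that vanishes for $z\ge\bar z$, put $w(m)=\min\{1,(M-m)/h\}$. Since $h\le M$, we have $w(m)\ge(M-m)/M$, that is, $1-w(m)\le m/M$. Hence $M\langle p_{w(m)}\rangle\le\Lambda(m)$, and (\ref{eq:dual}) yields
\begin{equation}\label{eq:key}
\sum_{i=1}^N\Phi_i(w(m))\ \ge\ U-\Lambda(m).
\end{equation}
In both proofs it remains to bound $\Lambda(m_n)$ from below and to apply Lemma~\ref{lem:collect}.

\subsection{Identical Positions}

All $\Phi_i$ equal one function $\Phi$. By (\ref{eq:Phi}), (\ref{eq:m}), and (\ref{eq:key}),
\[
\Lambda(m_k)-\Lambda(m_{k-1})=h\,\Phi(w_k)\ge\frac1n\big(U-\Lambda(m_{k-1})\big).
\]
Thus $U-\Lambda(m_n)\le(1-1/n)^nU$. This proves Theorem~\ref{thm:id}. \hfill$\square$

\subsection{Arbitrary Positions}

With $h=1$, processing position $i$ replaces $m$ by
\[
\mathcal T_im=m+\min\{1,M-m\}\,q_i^{w(m)}.
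\]
Clearly $\mathcal T_im\ge m$, and $\Lambda(\mathcal T_im)-\Lambda(m)=\Phi_i(w(m))$.

The map $\mathcal T_i$ preserves the pointwise order. Indeed, if $m\le m'$, then $w(m)\ge w(m')$. Lemma~\ref{lem:mono}(b) then gives $q_i^{w(m)}\le q_i^{w(m')}$. The scalar function $(m,q)\mapsto m+\min\{1,M-m\}q$ is nondecreasing in both variables on $[0,M]\times[0,1]$, so $\mathcal T_im\le\mathcal T_im'$. It follows that deleting a position from a sequence of updates cannot increase the final $m$.

Generate the order by independent labels $y_1,\dots,y_N$, uniform on $[0,1]$. Let $m^s$ be the result of processing the positions with labels below $s$, in increasing order of label. Let $m^{s,-i}$ be the result when position $i$ is omitted. Then $m^{s,-i}\le m^s$, and $m^{s,-i}$ is independent of $y_i$. Put $\lambda(s)=\E\,\Lambda(m^s)$. Adding the increments and conditioning on each $y_i$ gives
\[
\lambda(s)=\sum_i\int_0^s\E\,\Phi_i\big(w(m^{u,-i})\big)\,du .
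\]
By Lemma~\ref{lem:id}, $\Phi_i(w(m^{u,-i}))\ge\Phi_i(w(m^u))$. Inequality (\ref{eq:key}) holds for every realization of $m^u$. Hence
\[
\lambda'(s)\ge U-\lambda(s)\quad\text{for almost every }s,\qquad\lambda(0)=0 .
\]
Integrating $(e^s\lambda(s))'\ge e^sU$ gives $\lambda(1)\ge(1-1/e)U$. This proves Theorem~\ref{thm:het}. \hfill$\square$

\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}

We use \emph{cyclic instances}. There is no penalty, every position starts in state $(L,1)$, and $Q(L,1)=1$. Thus $N$ unit jobs arrive at the start of each cycle of $L$ slots. The cost state includes the phase $j\in\{0,\dots,L-1\}$, and the cost paths in different cycles are independent and identically distributed.

A state of phase $j$ is said to have \emph{value} $u$ if its margin is $\beta^{-j}u$. The gain in a cycle, discounted to its start, is then the sum of the values of the services made. It suffices to compare policies within one cycle. Scaling all margins changes no ratio, so the costs $1-r$ can be made positive.

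\subsection{The Whittle's Index Policy}

Take $L=n$, and give phase $j$ the deterministic value $1+j\delta$, with $\delta>0$. Consider an unserved job in a phase $j<n-1$. In the single-arm problem with zero subsidy, waiting is strictly better than serving. By continuity this remains true for slightly negative subsidies, so the Whittle's index is negative.

The policy therefore serves only in the last slot and gains at most $M(1+n\delta)$. Serving $M$ jobs in every slot gains at least $nM$. Let $\delta\to0$.

For arrivals in steady state, take $Q(H,1)=1$, with initial lead times uniform on $\{1,\dots,H\}$. Let the cost chain pass through the same $n$ states once and then stay in a state with negative margin. With probability at least $1-Nn/H$, all initial lead times are at least $n$, and the above analysis applies. Otherwise the gain is at most $nM(1+n\delta)$. Let $H\to\infty$.

\subsection{The Lagrangian Index Policy}

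Take $L=n+1$, $\delta\in(1/n,1)$, and $R>0$. With probability $1-\delta$ a cycle is \emph{busy}, and its first $n$ slots have values $2\ge u_0>\dots>u_{n-1}\ge1$. Otherwise it is \emph{quiet}, and these slots have value $-1$. The state in the last slot is the same in both cases and has value $R$.

Consider the following relaxed policy. In a busy cycle, it serves $M$ jobs in each of the first $n$ slots. In a quiet cycle, it serves each job in the last slot with probability $1/(n\delta)<1$. This satisfies (\ref{eq:relax}) and gains $M\langle r^+\rangle$.

The subsidy $p=r^+$ gives $\Phi_i=0$, so the minimum of the bound (\ref{eq:dual}) is also $M\langle r^+\rangle$. For any minimizer $p$, the inequality $a\nu-(\nu-p)^+\le ap$ used in Appendix~\ref{app:id} must therefore be an equality almost surely under the relaxed policy. That policy leaves a job unserved in the last slot with positive probability. Hence $p\ge r$ in that slot, and $v(1,1)=0$ there.

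For unit jobs, (\ref{eq:v}) gives $v(T,1)\le\max\{r,\beta\Pc v(T-1,1)\}$. In a busy cycle, the value of waiting in phase $j<n$ is thus at most $u_{j+1}$, where $u_n=0$. So every unserved job has a positive index in each of these phases, and the policy serves all $N$ jobs before the last slot.

Its gain per cycle is at most $2N+\delta RM$, whereas $RM$ is attainable. Let $R\to\infty$ and $\delta\to1/n$. \hfill$\square$

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

Take a cyclic instance with $L\ge n$, and put $\rho=1-1/n$. Let $A\in\{1,\dots,L\}$ satisfy $\Pr(A\ge k)=\rho^{k-1}$ for $k\le L$. The last $A$ slots of the cycle are \emph{on} and have value $1$. The others have value $-1$. The cost state records the phase and whether the slot is on. It is a Markov chain, since a cycle that is on stays on.

A feasible policy gains at most
\[
M\,\E\min\{A,n\}=Mn(1-\rho^n)
\]
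per cycle.

Number the slots backward, so that slot $k$ is on exactly when $A\ge k$. We construct a relaxed policy, for $k=L,L-1,\dots,1$, that serves each job in slot $k$ with probability $\rho^{k-1}/n$, and only when that slot is on. Suppose that this has been done for all $k'>k$. The probability that a given job has already been served is at most
\[
\sum_{k'>k}\rho^{k'-1}/n=\rho^k .
\]
Slot $k$ is therefore on, with the job unserved, with probability at least $\rho^{k-1}-\rho^k=\rho^{k-1}/n$. Serving with a suitable probability on this event completes the step.

Given that a slot is on, the expected number of services in it is $N/n=M$. Thus (\ref{eq:relax}) holds, and the gain per cycle is $M\sum_{k\le L}\rho^{k-1}=Mn(1-\rho^L)$. Hence
\[
G^*/U\le(1-\rho^n)/(1-\rho^L).
\]
Let $L\to\infty$. \hfill$\square$

\section{Proof of Proposition \ref{prop:none}}\label{app:none}

Let $Q(2,1)=1$. Half of the positions start with a \emph{long} job $(5,1)$, present in slots $0$ to $4$. The other $M$ positions start empty. They hold \emph{early} jobs in slots $1,2$ and \emph{late} jobs in slots $3,4$.

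Fix $\eta\in(0,1)$. A slot $t$ of value $u$ has margin $\beta^{-t}u$, and the values are as follows.
\begin{itemize}
\item Slot $0$ has value $3$ (\emph{good}) or $-1$ (\emph{bad}), with equal probabilities.
\item Slot $1$ has value $1$, and its cost state does not depend on slot $0$.
\item Slot $2$ has value $2/\eta$ with probability $\eta$, and $-1$ otherwise.
\item Slots $3$ and $4$ have value $1$. After them the margin is negative forever.
\end{itemize}

\emph{A feasible policy.} Serve the late jobs in slot $4$. If slot $0$ is good, serve the long jobs in it, and serve the early jobs in slot $2$ if its value is positive. The expected gain is $6M$.

If slot $0$ is bad, serve the early jobs in slot $1$. Serve the long jobs in slot $2$ if its value is positive, and in slot $3$ otherwise. The expected gain is $(5-\eta)M$. Hence $G^*\ge(11-\eta)M/2$.

\emph{Index policies.} Condition on the tables and the tie-breaking orders. Let $k$ be the number of long jobs served in slot $0$ if it is bad. Let $y$ and $y'$ be the numbers of early jobs served in slot $1$ after a bad and a good slot $0$, respectively.

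The same priority order applies in slot $1$ in both cases. Removing a long job cannot reduce the number of early jobs served, and adding one reduces it by at most one. At most $k$ long jobs are unserved after a good slot $0$ but served in a bad one. Therefore $y'\ge y-k$.

Suppose that slot $0$ is bad. It contributes $-k$, and the early jobs contribute $y$ in slot $1$. Slot $2$ contributes at most $2M$ in expectation. Outside slots $0$ and $2$, the long and late jobs contribute at most $2M$ together. The total is at most $4M+y-k$.

Suppose that slot $0$ is good. A long job contributes $3$ if it is served there, and at most $2+1$ in expectation otherwise. The early jobs contribute at most $y'+2(M-y')$ in expectation, and the late jobs at most $M$. The total is at most $6M-y'$.

Averaging the two cases, the gain is at most $5M+(y-k-y')/2\le5M$. The ratio to $G^*$ is at most $10/(11-\eta)$. Let $\eta\to0$. \hfill$\square$

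\begin{thebibliography}{99}

\bibitem{YXT} Z. Yu, Y. Xu, and L. Tong, ``Deadline scheduling as restless bandits,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018; arXiv:1610.00399.

\bibitem{HXT} L. Hao, Y. Xu, and L. Tong, ``Asymptotically optimal Lagrangian priority policy for deadline scheduling with processing rate limits,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~236--250, 2022.

\bibitem{ABS} K. Avrachenkov, V. S. Borkar, and P. Shah, ``Lagrangian index policy for restless bandits with average reward,'' arXiv:2412.12641.

\bibitem{SM} S. Sharma and R. Meshram, ``Outcome-fair restless multi-armed bandits for stochastic deadline scheduling,'' arXiv:2607.23772.

\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, 1988.

\bibitem{WW} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, 1990.

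\bibitem{GGY} N. Gast, B. Gaujal, and C. Yan, ``Exponential convergence rate for the asymptotic optimality of Whittle index policy,'' arXiv:2012.09064.

\bibitem{HXCW} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption,'' arXiv:2405.17882.

\bibitem{BS} D. B. Brown and J. E. Smith, ``Index policies and performance bounds for dynamic selection problems,'' \emph{Manage. Sci.}, vol.~66, pp.~3029--3050, 2020.

\bibitem{BZ} D. B. Brown and J. Zhang, ``Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality,'' \emph{Oper. Res.}, vol.~70, 2022.

\bibitem{LRT} W. Li, P. Rusmevichientong, and H. Topaloglu, ``History-dependent fluid approximations and performance guarantees for revenue management with Markov-modulated demands,'' working paper.

\bibitem{GMS} S. Guha, K. Munagala, and P. Shi, ``Approximation algorithms for restless bandit problems,'' \emph{J. ACM}, vol.~58, 2010.

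\bibitem{RST} P. Rusmevichientong, M. Sumida, and H. Topaloglu, ``Dynamic assortment optimization for reusable products with random usage durations,'' \emph{Manage. Sci.}, vol.~66, 2020.

\bibitem{Jiang} J. Jiang, ``Constant approximation for network revenue management with Markovian-correlated customer arrivals,'' arXiv:2305.05829.

\bibitem{PPSW} C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, ``Online stochastic max-weight bipartite matching: Beyond prophet inequalities,'' in \emph{Proc. ACM EC}, 2021.

\bibitem{BDM} M. Braverman, M. Derakhshan, and A. Molina Lovett, ``Max-weight online stochastic matching: Improved approximations against the online benchmark,'' arXiv:2206.01270.

\bibitem{BDPSW} M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, and D. Wajc, ``New philosopher inequalities for online Bayesian matching, via pivotal sampling,'' in \emph{Proc. SODA}, 2025.

\bibitem{DNS} S. Dobzinski, N. Nisan, and M. Schapira, ``Approximation algorithms for combinatorial auctions with complement-free bidders,'' \emph{Math. Oper. Res.}, vol.~35, 2010.

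\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions---I,'' \emph{Math. Program.}, vol.~14, 1978.

\bibitem{KVV} R. M. Karp, U. V. Vazirani, and V. V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{Proc. STOC}, 1990.

\bibitem{DJK} N. R. Devanur, K. Jain, and R. D. Kleinberg, ``Randomized primal-dual analysis of RANKING for online bipartite matching,'' in \emph{Proc. SODA}, 2013.

\bibitem{Yan} Q. Yan, ``Mechanism design via correlation gap,'' in \emph{Proc. SODA}, 2011.

\end{thebibliography}

\end{document}
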